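# Implied Clauses With Auxiliary Variables Make Schöning's Random Walk Universal for Polynomial Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic local search (SLS) is a standard approach to the satisfiability problem, and its runtime depends strongly on how the input is formulated. Lorenz and Wörz studied the effect of adding a random set of implied clauses. They conjectured that the resulting hardness, the expected number of flips, is Johnson SB distributed or at least long-tailed, regardless of the problem domain.

We determine how much implied clauses can help Schöning's random walk on $k$-CNF formulas, for fixed $k$, if they may contain auxiliary variables. For every polynomial-space Las Vegas algorithm, one can efficiently sample constant-width clauses, each subsumed by an input clause, that make the walk as fast as this algorithm up to a polynomial factor. No polynomial-time reformulation achieves more. Without auxiliary variables, random subsumed clauses lower the bound for the restarted walk from $(4/3)^n$ to $1.308^n$ on uniquely satisfiable 3-CNF formulas, with probability close to one.

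As a second contribution, we show that every probability law on $(0,\infty)$ is a limit of rescaled hardness distributions of the walk without restarts. This holds for specially constructed formulas of constant width, with resolvents sampled exactly as in the experiments of Lorenz and Wörz. Hence neither conjecture holds for all formulas, even approximately. Finally, deciding whether a given resolvent speeds up this walk is PSPACE-complete.

## 1 Introduction

An SLS solver searches for a satisfying assignment by flipping one variable at a time. The simplest one repeatedly picks a violated clause at random and flips a random variable in it [Pap91]. Schöning [Sch02] proved that, with restarts, this walk solves 3-SAT in time $(4/3)^n\operatorname{poly}(n)$. As in [LW22], we call it SRWA.

The walk has no heuristic and no memory besides its assignment. Its behavior is determined by the clauses it is given, and logically equivalent sets of clauses can behave very differently.

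### 1.1 Studying Reformulated Instances

The solver GapSAT adds learned clauses before it starts local search [LW20]. This helps on average but harms some instances. To study the effect, Lorenz and Wörz [WL21, LW22] introduced the procedure Alfa. It samples a set $L$ of clauses implied by the input $F$ and runs an SLS solver on $F\cup L$. The expected number of flips given $L$ is a random variable, the *hardness*.

Their experiments led to two conjectures for SRWA, probSAT and YalSAT. The **Strong Conjecture** says that the hardness follows a Johnson SB distribution. The **Weak Conjecture** says that it is long-tailed. For SRWA, they supported the former by expressing the hardness through approximately Johnson SB distributed variables.

Two questions underlie this work. How much can implied clauses speed up local search? And which hardness distributions can they produce? We study both for SRWA.

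### 1.2 Our Results

#### 1.2.1 The Power of Implied Clauses

A clause that contains a clause of $F$ is *subsumed*. It carries no logical information, and a preprocessor would delete it. Our main result (Theorem 8) shows that subsumed clauses of constant width, if they may contain auxiliary variables, can make the walk execute any polynomial-space program.

Consequently, Alfa with SRWA can match every polynomial-space Las Vegas algorithm for $k$-SAT, instance by instance and up to a polynomial factor (Corollary 14). This is best possible, since an efficient reformulation followed by the walk is itself such an algorithm.

An exponential improvement of Schöning's bound does not require auxiliary variables. On uniquely satisfiable $k$-CNF formulas, subsumed clauses over the original variables bring the restarted walk arbitrarily close to the PPSZ exponent of [PPSZ05] (Theorem 5). For $k=3$, this gives $1.308^n$.

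#### 1.2.2 Hardness Distributions

If the formula has few solutions and the program does not run too long, the simulation reproduces the program's runtime up to a scale factor and a vanishing relative error. We use this to realize every law on $(0,\infty)$ as a limiting hardness distribution of the walk without restarts, in both generating models of [LW22]:

- for arbitrary uniquely satisfiable $k$-CNF formulas, with a constructed pool of implied clauses that uses auxiliary variables (Corollary 15);
- for constructed formulas, with the pool of all width-4 resolvents (Theorem 17).

Both conjectures therefore fail as statements about all formulas (Corollary 18). Moreover, deciding whether one resolvent helps is PSPACE-complete, even if a solution is given (Theorem 19).

The polynomials in our constructions have large degree, so the reformulations are not practical. We make no claim about probSAT or YalSAT, and our results do not contradict the fits observed on the benchmarks of [LW22]. They show that an explanation of these fits must use properties of the instances.

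### 1.3 Previous Work on Added Clauses and Universality

Resolvents were added to local search in [CI96, APSS05]. Wei and Selman [WS02] accelerated the walk on chain formulas with implied clauses. The experiments in [LW20] show that clauses with many literals true under a solution are helpful, and our steering clauses use this effect. We, however, obtain worst-case guarantees from a preprocessing step that knows no solution.

Exponential lower bounds for the walk on unmodified formulas appear in [AB07, CHH17, GHJ26]. The PPSZ bound was extended to all satisfiable formulas in [Her14] and improved in [Sch24, JC26]. We do not improve the best known bound for $k$-SAT. We show that the unchanged walk can attain such bounds.

Other search procedures are known to hide hard computations, including deterministic local improvement [PSY90] and the simplex method [DS19, FS15]. Those constructions control each move of the algorithm. For SRWA, a clause that inspects a variable may also flip it, and a solution can always be reached in $n$ moves. We are not aware of an earlier simulation theorem for this walk.

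We use several known ideas. Computing with reaction kinetics appears in [Mag97, SCWB08], clocked simulation by differential equations in [Bra95, GCB08], and the fluid limit in [Kur70]. The main new ingredient is a way to read a group of variables without biasing it.

### 1.4 Outline of This Paper

Section 2 fixes notation and states the results we cite. Section 3 treats reformulations without new variables. Section 4, which is independent of Section 3, proves the main theorem. Section 5 derives its consequences, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Basic Notation

Clauses are sets of literals over distinct variables, and formulas are sets of clauses. The *width* of a clause is its size. Throughout, $k$ is fixed, $F$ is a satisfiable formula of width at most $k$ with $n$ variables, and $n$ is sufficiently large. The set of its solutions is $\operatorname{Sol}(F)$.

To *pad* a clause $C$ with a set $Z$ of other variables means to form the $2^{|Z|}$ clauses that extend $C$ by one literal for each variable of $Z$. If $C$ is violated, exactly one of them is violated. Otherwise none is.

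### 2.2 The Walk and the Generating Models

SRWA starts from a uniformly random assignment. While some clause is violated, it selects a violated clause uniformly and flips a uniformly chosen variable in it. We write $H(G)$ for its expected number of flips on $G$. Restarts, which draw a new random assignment, are used only in Section 3.

To *sample* $L$ from a *pool* $\mathbb L$ means to include each clause independently with probability $p$. The hardness distribution is the law of $H(F\cup L)$. In the theoretical model of [LW22, Algorithm 5], the pool is any set of implied clauses of equal width. In the experimental model [LW22, Algorithm 2], it is $\operatorname{Res}_4^*(F)\setminus F$, where $\operatorname{Res}_4^*(F)$ is the closure of $F$ under resolvents of width at most 4. There, $p$ is chosen so that $\mathbb E|L|=|F|/10$.

**Lemma 1.** Suppose that every clause has width at most $\ell$ and contains a literal over $\operatorname{Vars}(F)$ that is true under $\alpha$. If the current assignment differs from $\alpha$ in $d$ variables of $F$, the walk stops within $d$ flips with probability at least $\ell^{-d}$. In particular, its expected remaining runtime is at most $n\ell^n$.

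*Proof.* Each flip reduces the distance with probability at least $1/\ell$. ∎

### 2.3 Results From the Literature

Besides the inequalities of Chernoff, Hoeffding and Azuma, we need the following.

**Lemma 2** ([PPZ99]). For a $k$-CNF formula on $h$ variables, let $I(\beta)$ be the number of neighbors of a solution $\beta$ that are not solutions. Then $\sum_\beta 2^{I(\beta)/k-h}\le 1$.

Let $s_k$ be the PPSZ constant. In particular, $s_3=2-2\ln 2$ and $2^{1-s_3}<1.3071$.

**Theorem 3** ([PPSZ05]; see [Sch24, Lemmas 3.2 and 3.11]). For $k\ge3$ and $\varepsilon>0$ there is a constant $w$ with the following property. If $F$ has a unique solution $\alpha$, each variable $x$ has a subformula $F_x$ of at most $w$ clauses such that, for a uniformly random order of the variables, with probability at least $s_k-\varepsilon$ the value of $x$ is implied by $F_x$ and the values under $\alpha$ of the earlier variables.

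**Theorem 4** ([Nis92]). For $S\ge\log_2 R$ there is a generator that stretches $O(S\log R)$ bits to $R$ bits and fools, with error $2^{-S}$, every space-$S$ test that reads these bits once in order. Each output bit is computable in time $\operatorname{poly}(S)$.

## 3 Beating Schöning's Bound Without New Variables

**Theorem 5.** For $k\ge3$ and $\varepsilon>0$ there are constants $\ell,c$ and a randomized polynomial-time algorithm with the following property. Given a uniquely satisfiable $k$-CNF formula $F$, it outputs a set $L$ of clauses of width $\ell$ over $\operatorname{Vars}(F)$, each subsumed by a clause of $F$. With probability at least $1-\varepsilon$ over $L$, SRWA with a restart after every $cn$ flips solves $F\cup L$ in at most $2^{(1-s_k+\varepsilon)n}$ expected flips.

The initial assignment will supply the guesses of PPSZ, and the added clauses will correct the forced variables. Let $\alpha$ be the solution. We prove the bound with $6\varepsilon$ in the exponent, which suffices.

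### 3.1 Design of the Added Clauses

**Step 1: A Source of Violated Clauses.** A subsumed clause can act only while a clause of $F$ is violated. We reserve a few variables for this purpose.

**Lemma 6.** For every $\iota>0$ one can efficiently find a set $V_0$ of $O(1)$ variables with the following property. Let $\Omega$ be the set of assignments to $V_0$ that violate a clause of $F$ lying within $V_0$. Then $\Omega$ has density at least $1/2$, and its elements have on average at most $\iota$ neighbors outside $\Omega$.

*Proof.* Start with $V_0=\emptyset$. As the solution is unique and $V_0\ne\operatorname{Vars}(F)$, each $\beta\notin\Omega$ leaves some clause without a true literal. For every such $\beta$, add the variables of one such clause to $V_0$. This multiplies the density $\delta$ of the complement of $\Omega$ by at most $1-2^{-k}$. A constant number of rounds makes $\delta$ as small as we wish.

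The complement of $\Omega$ is the solution set of a $k$-CNF formula. By Lemma 2 and Jensen's inequality, its elements have on average at most $k\log_2(1/\delta)$ neighbors in $\Omega$. The required average is thus at most $k\delta\log_2(1/\delta)/(1-\delta)$. ∎

**Step 2: Workspace and Tests.** Take $w$ from Theorem 3. Put $J=\lceil kw/\varepsilon\rceil$, and let $R$ be a power of two with $(1-\varepsilon)^R\le\varepsilon/2$. Put $w'=kw+\log_2R$. Choose constants $W$ and $\iota$ with
$$15\bigl(\iota+(w'+1)/W\bigr)\le\varepsilon/10,$$
and apply Lemma 6. Choose a uniformly random set $Y$ of $O(\sqrt n)$ variables outside $V_0$, and give them the following roles:

- one *copy* of each variable of $V_0$;
- $\log_2R$ *selector* bits;
- *row triggers* $g_{t,i,m}$ and *column triggers* $h_{j,m}$, where $t\le J$, $m\le W$ and $i,j\le\lceil\sqrt{2n}\rceil$;
- $\lceil\sqrt n\rceil$ variables for padding.

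The variables outside $V_0\cup Y$ are the *data variables*. Index their literals as $u_{ij}$. Choose $R$ independent uniform maps $\pi_\sigma\colon\operatorname{Vars}(F)\to\{1,\dots,J\}$, whose values we call *slots*.

Consider a clause that is implied by at most $w$ clauses of $F$ and uses only their variables. Suppose that it contains a data literal $u$ in slot $t$ under $\pi_\sigma$, and that its other variables lie in $V_0$ or are data variables in earlier slots. Replace the variables of $V_0$ by their copies. Add selector literals that are all false exactly when the selector has value $\sigma$. We call the result a *test for $u$ with slot $t$*. There are polynomially many tests, each of width at most $w'$.

A data variable is *$\sigma$-forced* if, for this $\sigma$, its true literal has a test arising from a clause with no other literal true under $\alpha$.

With probability $1-o(1)$, only $o(n)$ of the subformulas $F_x$ meet $Y$. Every other data variable $x$ is $\sigma$-forced with probability at least $s_k-2\varepsilon$. Indeed, breaking ties between slots at random gives a uniform order, and $x$ ties with another variable of $F_x$ with probability at most $\varepsilon$. The expected fraction of forced variables is therefore at least $s_k-3\varepsilon$, and the fraction is at least $s_k-4\varepsilon$ with probability at least $\varepsilon$. Hence, with probability at least $1-\varepsilon$, some $\sigma$ has $(s_k-4\varepsilon)n$ or more forced variables. For the analysis, fix such a $\sigma$.

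**Step 3: Rules.** We list the *rules* by decreasing priority. All indices range over all values, and $K$ ranges over the tests for $u_{ij}$ with slot $t$.

1. $\overline{g_{t,i,m}}\vee\overline{h_{j,m'}}\vee u_{ij}$.
2. $\overline{h_{j,m}}$.
3. $K\vee\overline{g_{t,i,m}}\vee h_{j,1}\vee\dots\vee h_{j,W}$.
4. $\overline{g_{t,i,m}}$.
5. $K\vee g_{t,i,1}\vee\dots\vee g_{t,i,W}$, where smaller $t$ has higher priority.

Let $M=n(|F|+\text{number of rules})$. There are $J+4$ priorities, and a rule of the $e$-th lowest priority gets weight $M^e$. For every rule and every $\beta\in\Omega$, join the rule with the clause on $V_0$ that is violated exactly by $\beta$. Pad the result to width $\ell$ with as many different sets of padding variables as the weight prescribes. Enough sets exist if the constant $\ell$ is large. These clauses form $L$. They are subsumed by the definition of $\Omega$.

### 3.2 Analysis of a Single Run

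Call an initial assignment *good* if $V_0$ is assigned an element of $\Omega$, the selector is $\sigma$, all triggers are off (zero), and the copies and the unforced data variables agree with $\alpha$. This has probability at least $2^{-(1-s_k+4\varepsilon)n-O(\sqrt n)}$. We condition on it and follow the walk until all data variables are correct.

A flip is *forbidden* in each of the following cases:

- the selected clause does not come from a violated rule of the highest priority present;
- the assignment to $V_0$ leaves $\Omega$;
- the rule has type 3 or 5, and a literal of the rule other than its last $W$ is flipped.

An allowed flip of a literal of the rule is *useful*.

Suppose that no forbidden flip occurs. By the priorities, at most one row trigger and one column trigger are on. If none is on, a wrong data variable of least slot $t$ has a violated test, and no test with a smaller slot is violated. So a row trigger with slot $t$ is switched on only when all earlier slots are correct. Any violated test with slot $t$ then belongs to a literal that is true under $\alpha$, since it comes from an implied clause. By induction, type 1 rules flip only wrong data variables.

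A useful flip of type 1 corrects a data variable with probability $1/3$. The next such flip follows after at most four other useful flips, the longest sequence of types being $2,4,5,3$. Thus, if forbidden flips are suppressed, at most $15n$ useful flips are needed in expectation.

Now embed the walk in continuous time. Let $c^*$ be the total weight of the violated rules of highest priority, and select every violated clause at rate $\ell/c^*$. Delete all forbidden transitions to obtain a *censored* process.

In the censored process, useful flips have total rate at least 1, and rate $W$ for types 3 and 5. So its expected duration is at most $15n$, of which at most $15n/W$ is spent on these two types. It makes at most $15\ell n$ expected flips. Each variable of $V_0$ flips at rate 1 unless this would leave $\Omega$. Hence the assignment to $V_0$ remains uniform on $\Omega$ and is independent of the data and triggers.

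Let $\Phi$ be the integral of the total rate of the deleted transitions. Clauses of lower priority, including those of $F$, have total rate at most $\ell/n$. Therefore
$$\mathbb E\Phi\le15n\bigl(\ell/n+\iota+(w'+1)/W\bigr)\le\varepsilon n/8 .$$
On paths without forbidden flips, the true process has density $e^{-\Phi}$ with respect to the censored one. By Markov's inequality, the censored process has $\Phi\le\varepsilon n/2$ and at most $60\ell n$ flips with probability at least $1/2$. So the true walk corrects all data variables within $60\ell n$ flips with probability at least $2^{-\varepsilon n-1}$.

Only $O(\sqrt n)$ variables can then be wrong. By Lemma 1, a run of $61\ell n$ flips succeeds with overall probability at least $2^{-(1-s_k+5\varepsilon)n-O(\sqrt n)}$. This proves Theorem 5. ∎

## 4 Simulating Polynomial Space

Fix $k$, a probability $p\in(0,1]$, a deterministic Turing machine $A$ and a polynomial $S$.

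**Definition 7.** A *task* $(F,I,q)$ consists of a satisfiable $k$-CNF formula $F$, a string $I$ and an integer $q$ with $|I|+q\le S(n)$. We require that, for every $b\in\{0,1\}^q$, the machine $A$ on input $(F,I,b)$ uses space at most $S(n)$ and halts with a solution of $F$. Its number of steps is $T(b)\ge1$.

**Theorem 8 (Main Theorem).** There are a width $\ell=13k+O(1)$ and a polynomial-time algorithm that maps every task to a pool $\mathbb L$ with distinguished clauses $E_1,\dots,E_q$. All clauses of $\mathbb L$ have width $\ell$ and are subsumed by clauses of $F$; they contain auxiliary variables. For each task there is a number $1\le a\le\operatorname{poly}(n)$ with the following property.

Sample $L$ from $\mathbb L$ with probability $p$, and let $b_i$ indicate whether $E_i\in L$. Then, with probability at least $1-2^{-n^2}$,

1. $H(F\cup L)\le(1+1/n)\,a\,T(b)$, and
2. $H(F\cup L)\ge(1-1/n)\,a\,T(b)$ if $|\operatorname{Sol}(F)|\cdot T(b)\le1.05^n$.

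Some condition is needed in part 2, because the walk can find a solution by chance.

### 4.1 Proof Overview

We store a number as the fraction $y$ of ones in a large block of variables. Consider clauses that contain $x\vee\overline{x'}$ for two variables of the block. The number of violated pairs is proportional to $y(1-y)$, so these clauses sense $y$. Yet flipping $x$ raises $y$ and flipping $x'$ lowers it, with equal probability. Reading a block thus causes noise but no drift.

This lets the blocks follow a prescribed polynomial differential equation. We choose one that runs $A$ with an accurate clock. Every clause also steers the variables of $F$: they move almost uniformly at random until $A$ halts, and towards its output afterwards.

### 4.2 Glossary of Parameters

We set $\eta=n^{-4}$ and $\gamma=n^{-2}$. The following integers are polynomially bounded in $n$ and are chosen in the order listed.

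| Parameter | Role |
|---|---|
| $P$ | error exponent, with $P\ge n^2+\log_2\max_bT(b)$ |
| $\lambda,\Gamma$ | rates of the initial reset |
| $\Lambda$ | weight of steps that drive no block |
| $N$ | size of a block, a fourth power |
| $B$ | amount of padding |
| $t_0$ | number of rounds before $b$ is read |
| $\Theta$ | number of rounds per step of $A$ |

The last two affect only initial values. All our bounds are uniform in these values, so the choices are not circular.

### 4.3 Design of the Pool

**Step 1: From the Machine to a Boolean Network.** Consider the following program, which works in *rounds*. It waits $t_0$ rounds and copies $b$. It then runs $A$, spending $\Theta$ rounds on each step. Finally, in a single round, it raises a *flag* for each literal that is false under the solution found. All flags are zero before that round and constant afterwards.

We store $t_0$ and $\Theta$ as $n$-bit numbers in the initial state. One round is then computed by a layered circuit of polynomial size, fan-in two and some depth $\Delta$. We let $b_i$ enter only through a gate $x\wedge b_i$, where $x$ is 1 only in the copying round.

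Feed the last layer back into the first, and initialize the inner layers with the values computed from the initial state. This gives a network of bits that are updated simultaneously, with $\Delta$ updates per round.

**Step 2: From the Network to a Differential Equation.** The clock has coordinates $(\varphi,\psi)$, starts at $(0,-1)$, and satisfies
$$
\begin{aligned}
\dot\varphi&=(2+\varphi)(2+\psi)\bigl[\varphi(1-\varphi^2-\psi^2)-\psi\bigr],\\
\dot\psi&=(2+\varphi)(2+\psi)\bigl[\psi(1-\varphi^2-\psi^2)+\varphi\bigr].
\end{aligned}
$$
One revolution is a *tick*. Each $b_i$ has a *sensor* $\zeta_i$, which starts at 0 and satisfies
$$\dot\zeta_i=\zeta_i(1-\zeta_i).$$

Let $\rho$ be the continuous function that is 0 below $1/3$, is 1 above $2/3$, and is linear in between. Each bit of the network has coordinates $z,z'$, which start at its initial value and satisfy
$$\dot z=100\max(\varphi,0)\,(g-z),\qquad \dot z'=100\max(-\varphi,0)\,(\rho(z)-z').\tag{1}$$
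Here $g\in[0,1]$ is the multilinear extension of the bit's gate. It is evaluated at $\rho$ of the primed coordinates of the gate's inputs, with $\rho(\zeta_i)$ in place of $b_i$.

Each literal $u$ over $\operatorname{Vars}(F)$ has an *output* $o_u$, which starts at 1 and satisfies
$$\dot o_u=\gamma+o_u(1-o_u-3z'_u),$$
where $z'_u$ belongs to the flag of $u$.

By the Weierstrass theorem, the right-hand sides in (1) are within $10^{-6}$ of $2+z$, respectively $2+z'$, times a rational polynomial. This holds on the box where $|\varphi|\le2$ and the other arguments lie in $[-1,2]$. We replace them by these approximations. In the coordinates $2+\varphi$, $2+\psi$, $2+z$, $2+z'$, $\zeta_i$, $o_u$, which we call $\xi_j$, the system becomes
$$\dot\xi_j=\gamma_j+\xi_j\,\Pi_j(\xi),\qquad \xi(0)=\xi^0,\tag{2}$$
with $\gamma_j\in\{0,\gamma\}$. Up to renaming variables, the polynomials $\Pi_j$ come from a fixed finite list.

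**Lemma 9.** Let a nonnegative path start within $O(\eta)$ of $\xi^0$ and satisfy (2) up to an additive error $O(\eta)$. Then it stays in $[0,4]$ in each coordinate, and the following hold.

(a) Each tick lasts $\tau(1+O(\eta))$, where $\tau>0$ is an absolute constant.

(b) All $z,z'$ stay within $10^{-3}$ of $[0,1]$. Suppose that $g$ equals $c\in\{0,1\}$ during the first half of a tick. Then $z'$ is within $10^{-3}$ of $c$ during the first half of the next tick. It is so during that entire tick if $g$ again equals $c$ in its first half.

(c) Always $\gamma/4\le o_u\le1.02$. As long as $z'_u\le10^{-3}$ has held from the start, $o_u\ge0.98$. If $z'_u\ge0.999$ from some time on, then $o_u\le\gamma$ from $O(\log n)$ time units later.

(d) Always $\zeta_i\le1.1$. Once $\zeta_i\ge0.7$, this remains true.

*Proof.* In polar coordinates, the clock's radius is attracted to 1 and stays $1+O(\eta)$. Its angle satisfies $\dot\theta=(2+\cos\theta)(2+\sin\theta)+O(\eta)$. This proves (a). It also shows that a half tick lasts less than 4, and that $\int|\varphi|\,dt\ge1/5$ over it.

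The errors in (1) therefore move a coordinate by at most $10^{-5}$ per half tick. Apart from this, in the first half $z'$ is fixed and $z$ is attracted to $g$ with a contraction factor of at most $e^{-20}$. In the second half, $z$ is fixed and $z'$ is attracted to $\rho(z)$ in the same way. This proves (b).

The bounds in (c) and (d) follow from the sign of the derivative at each stated boundary, since $\eta=o(\gamma)$. If $z'_u\ge0.999$, then $\dot o_u\le\gamma+O(\eta)-1.99\,o_u$, which gives the last claim of (c). ∎

By (b) and induction, each tick performs one update of the network, provided that $\rho(\zeta_i)=b_i$ in the copying round. At other times the sensors have no influence on $g$.

**Step 3: From the Equation to Rules.** Each coordinate $\xi_j$ gets a *block* of $N$ fresh variables. One further block, with index $R$, performs a reset. The *level* $y_j$ of a block is its fraction of ones, and its *signal* is $s_j=y_j(1-y_j)$. We intend $y_j\approx\eta\xi_j$.

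Write $\Pi_j=\Pi_j^+-\Pi_j^-$, where both parts have nonnegative coefficients. Put
$$V_j(y)=\bigl(\eta\gamma_j+s_j\Pi_j^+(s/\eta)\bigr)(1-y_j)-\Pi_j^-(s/\eta)\,y_j .$$
If all coordinates of $\xi$ lie in $[0,4]$, then
$$V_j(\eta\xi)/\eta=\gamma_j+\xi_j\Pi_j(\xi)+O(\eta).\tag{3}$$
Let the integer $c_0\le\operatorname{poly}(n)$ bound all $|V_j|$ on the unit cube. Set $\lambda=n(c_0+1)/\eta^2$ and $\Gamma=20\lambda P$. The levels shall follow
$$\dot y_j=V_j(y)+\Gamma s_R\,(\eta\xi_j^0-y_j),\qquad \dot y_R=-\lambda y_R.\tag{4}$$

Note that $\eta\xi^0_j-y_j=\eta\xi^0_j(1-y_j)-(1-\eta\xi^0_j)y_j$. So each right-hand side in (4) is a sum of terms
$$+c\,s_{i_1}\cdots s_{i_d}(1-y_j)\qquad\text{or}\qquad-c\,s_{i_1}\cdots s_{i_d}\,y_j,$$
with $c>0$ and with $d$ at most an absolute constant $D$. The coefficients $c$ have a common denominator $Q\le\operatorname{poly}(n)$, and their sum is at most some $c_1\le\operatorname{poly}(n)$.

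The *rules* of such a term are the clauses
$$(x_1\vee\overline{x_1'})\vee\dots\vee(x_d\vee\overline{x_d'})\vee v,$$
one for each tuple of distinct variables in which $x_m,x_m'$ lie in block $i_m$ and the variable of $v$ lies in block $j$. The literal $v$ is positive for a positive term and negative otherwise. We take each rule with multiplicity $QcN^{2(D-d)}$. We also take the empty clause as a rule, with multiplicity $Q\Lambda N^{2D+1}$. From now on, multiple copies count as different rules.

**Step 4: From Rules to Subsumed Clauses.** Put $r=4k$. A *head* is a clause
$$C\vee\bigvee_{i=1}^{r}\bigl(u_i\vee x_i\vee\overline{x_i'}\bigr).$$
Here $C\in F$, the $u_i$ are literals on distinct variables of $F$ outside $C$, and $x_i\ne x_i'$ lie in the block of $o_{u_i}$. Different choices count as different heads.

Let $\ell=13k+2D+3$. For every head $h$ and rule $\varrho$ on disjoint variables, take two fresh sets of $B$ variables and a fresh set $Z$ of $\ell-|h\vee\varrho|-2$ variables. Pad $h\vee\varrho$ with each of the $B^2$ sets that consist of $Z$ and one variable from each of the two sets. We call the results *machine clauses*.

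The clause $E_i$ consists of a clause of $F$, further literals over $\operatorname{Vars}(F)$, and one positive literal $e_i$ from the block of $\zeta_i$. It has width $\ell$. The pool consists of the machine clauses and $E_1,\dots,E_q$.

We need the following property of the sample:

> $(\ast)$ For every pair $(h,\varrho)$ and every assignment that violates $h\vee\varrho$, the sample contains $(1\pm B^{-1/3})\,pB^2$ violated machine clauses of this pair.

For one pair, at most $2^{2B+\ell}$ assignments to its padding variables matter. Each fails with probability at most $2\exp(-pB^{4/3}/3)$. For large $B$, property $(\ast)$ therefore holds with probability at least $1-2^{-n^2}$. We assume it from now on.

### 4.4 Analysis of the Walk

Clauses other than machine clauses are called *foreign*. For later use, we allow up to $|F|+3q$ of them. Their only literals on block variables are the $e_i$. One unit of *time* consists of $\ell\Lambda N$ flips.

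#### 4.4.1 The Levels

**Lemma 10.** Suppose that all output blocks have levels in $[\eta\gamma/5,\,0.6]$. For large $B$, the following hold with $\epsilon=O\bigl(c_1/\Lambda+1/(N\eta\gamma)+B^{-1/3}\bigr)$.

(a) A foreign clause is selected with probability at most $\epsilon/(\ell\Lambda)$.

(b) All violated heads are selected with the same probability, up to a factor $1\pm\epsilon$.

(c) Each violated rule is selected with probability $(1\pm\epsilon)/(Q\Lambda N^{2D+1})$.

(d) The expected change of each level in one flip, multiplied by $\ell\Lambda N$, is within $O(c_1\epsilon)$ of the right-hand side of (4).

*Proof.* The walk has not stopped, so some head is violated. Together with the empty rule it gives at least $pB^2/2$ violated clauses. This proves (a).

Each head is disjoint from $QN^{2D+1}(\Lambda+O(c_1))$ violated rules. With $(\ast)$, this proves (b). Given $C$ and the $u_i$, the variables $x_i$ and $x_i'$ of a violated head range over all zeros and all ones of their block. So a fixed rule meets only a fraction $O(1/(N\eta\gamma))$ of the violated heads, which proves (c).

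In a selected machine clause, the two variables of a pair $x\vee\overline{x'}$ are flipped with equal probability and change the level in opposite directions. Thus only the literal $v$ of the rule contributes drift. A term of (4) with coefficient $c$ and current absolute value $f$ has $QN^{2D+1}(f+O(c/N))$ violated rules. Selecting one of them changes the level by $1/N$, in the direction of the term, with probability $1/\ell$. Now (d) follows from (a) and (c). ∎

Divide the run into *windows* of $N^{3/4}$ flips. A window is *bad* if, in some block, the change in the number of ones differs by more than $N^{1/2}$ from the sum of its conditional expected changes. By Azuma's inequality, this has probability at most $2\exp(-N^{1/4}/8)$ per block and window.

If all initial levels are within $\eta^2$ of $1/2$, we call the run *sound* until it reaches a solution of $F$ or completes a bad window. Otherwise it is never sound. For large $N$, the probability that the initial condition fails, or that one of the first $2^{P}$ windows is bad, is at most $2^{-P}$.

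**Lemma 11.** Put $t_1=n/\lambda$. For suitable $\Lambda,N,B$, the following hold while the run is sound.

(a) Up to time $1/\lambda$, we have $s_R\ge1/8$. Up to time $t_1$, all output levels are within $3\eta^2$ of a common value in $[\eta,1/2]$.

(b) From time $t_1$ on, $\Gamma s_R\le3\eta^2$, and $y/\eta$ is within $\eta$ of a path as in Lemma 9.

In particular, Lemma 10 applies throughout.

*Proof.* Interpolate the levels linearly between the ends of completed windows, and continue with the exact flow of (4) in the current window. A level moves by at most $N^{-1/4}$ in a window, and (4) has Lipschitz constant $O(c_1)$. So on a window that is not bad and in which Lemma 10 applies, the interpolation satisfies (4) with error
$$O\bigl(c_1\epsilon+(c_1+\Lambda)N^{-1/4}\bigr).$$
Choose $\Lambda$, then $N$, then $B$ so that this error is at most $\eta^2/\Gamma$, and so that the interpolation is within $\eta^2/\Gamma$ of the true levels.

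For the interpolation, we get $y_R(t)=y_R(0)e^{-\lambda t}\pm\eta^2/(\Gamma\lambda)$. This gives both claims on $s_R$. Up to time $t_1$, the term $V_j$ and the error contribute at most $(c_0+1)t_1=\eta^2$. Hence $y_j$ stays within $2\eta^2$ of the solution of
$$\dot y=\Gamma s_R(\eta\xi_j^0-y),\qquad y(0)=1/2 .$$
For outputs, this solution is the same for all $u$, which proves (a). At time $t_1$, it is within $e^{-\Gamma/(8\lambda)}\le\eta^2$ of $\eta\xi_j^0$. Afterwards, (3) shows that $y/\eta$ satisfies (2) with error $O(\eta)$. This proves (b).

By (a) and Lemma 9(c), the output levels satisfy the hypothesis of Lemma 10 with a margin larger than $N^{-1/4}$. So the hypothesis also holds in the next window, and induction over the windows completes the proof. ∎

#### 4.4.2 The Sensors

A single clause $E_i$ is too weak to affect (4). It is detected because an empty sensor block stays empty, whereas a single one can multiply.

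**Lemma 12.** For a suitable $t_0$, each of the following statements fails on the sound part of the run with probability at most $2^{-P}$.

(a) As long as no foreign clause containing $e_i$ has been selected, the block of $\zeta_i$ has no ones from time $1/\lambda$ on.

(b) If the formula has a clause of width at most $\ell$ that consists of $e_i$ and literals over $\operatorname{Vars}(F)$, then $\rho(\zeta_i)=1$ from round $t_0$ on.

*Proof.* Let $X$ be the number of ones in the block. By Lemma 10(c), machine clauses contribute three terms to the drift of $X$ per unit of time. Up to factors $1\pm\epsilon$, they are
$$\frac{X(N-X)(N-X-1)}{N^2},\qquad-\frac{X(X-1)(N-X)}{\eta N^2},\qquad-\Gamma s_RX .\tag{5}$$

(a) Up to time $1/\lambda$, their sum is at most $-\Gamma X/10$. Set $X$ to zero if soundness ends or a foreign clause containing $e_i$ is selected. Then $\mathbb EX\le Ne^{-\Gamma/(10\lambda)+1}\le2^{-P}$ at time $1/\lambda$. Every rule that mentions the block contains a negative literal from it. So once $X=0$, no machine clause changes the block.

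(b) Let $m$ be a polynomial bound on the number of clauses. Consider times after $t_1$, and count the end of soundness as reaching the *goal* $X\ge3\eta N/4$.

Every variable of $F$ occurs in a violated head, so it is flipped next with probability at least $1/(\ell m)$. If $X=0$, the walk can thus violate the given clause and flip $e_i$ within $\ell$ flips, with probability at least $(\ell m)^{-\ell}$.

For $0<X<3\eta N/4$, the sum of the terms in (5) is positive, and foreign clauses can only increase $X$. So $X$ is a submartingale there, and it moves with probability at least $1/(\ell m)$ per flip. By optional stopping for $X$ and $X^2$, it leaves this range within $\ell mN^2$ expected flips, and does so at the goal with probability at least $1/N$.

Hence, for some $t'\le\operatorname{poly}(n)$, the goal is reached from any state within $t'$ flips with probability at least $1/2$. Take $t_0=Pt'$ and apply Lemma 9(d). ∎

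#### 4.4.3 The Variables of the Original Formula

We call the outputs *balanced* if their signals differ by a factor of at most 1.05. They *point to* a solution $\alpha$ if the signal of $u$ is at least $0.97\eta$ when $u$ is true under $\alpha$, and at most $2\gamma\eta$ otherwise.

**Lemma 13.** (a) The probability that the walk reaches a solution within $t$ flips, having been sound with balanced outputs until then, is $O\bigl((t+1)\,|\operatorname{Sol}(F)|\,1.07^{-n}\bigr)$.

(b) From any state, the probability that the run stays sound for $c_2nP$ further flips, with outputs pointing to a fixed solution, is at most $2^{-P}$. Here $c_2$ is a constant.

*Proof.* Fix a solution $\alpha$, and let $d$ be the distance to it on $\operatorname{Vars}(F)$. Condition on $C$ and on all literals $u_j$ of the selected head except $u_i$. By Lemma 10(b), the literal $u_i$ is then drawn from the false literals on the remaining variables, with probability proportional to its signal up to a factor $1\pm O(\epsilon)$.

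(a) For $d\le n/4$, the variable of $u_i$ disagrees with $\alpha$ with probability at most $0.27$. So $d$ decreases with probability at most $2.08k/\ell+o(1)$ and increases with probability at least $2.92k/\ell-o(1)$. Thus $(3/4)^d$ is a supermartingale in this range. Each entry into the range leads to $d=0$ with probability at most $(3/4)^{\lfloor n/4\rfloor}=O(1.07^{-n})$. The walk starts in the range with probability at most $e^{-n/8}$. Sum over all entries and solutions.

(b) For $d\ge k+r$, some wrong variable is available for $u_i$. So $u_i$ is true under $\alpha$ with probability $1-O(n\gamma)$, and the drift of $d$ is at most $(k-r+o(1))/\ell\le-1/\ell$. Once $d<k+r$, Lemma 1 ends the run with constant probability. Hence, from any such state, the situation ends within $c_2n$ flips with probability at least $1/2$. Repeat this $P$ times. ∎

### 4.5 Putting Everything Together

*Proof of Theorem 8.* Choose $\Theta\ge n^2t_0$ and put $a=\tau\ell\Lambda N\Delta\Theta$. This is the nominal number of flips per step of $A$. We consider the first $2aT(b)\le2^P$ flips. The exceptional events of Section 4.4, other than that of Lemma 13(a), have total probability $O((q+1)2^{-P})$.

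Outside these events, Lemma 12 shows that the network reads $b$ correctly, and Lemmas 9 and 11 show that it runs correctly. The reset, the waiting rounds and the settling of the outputs take $O(a/n^2)$ flips in total. So the outputs are balanced for the first $(1-O(n^{-2}))\,aT(b)$ flips, and point to the solution found by $A$ after $(1+O(n^{-2}))\,aT(b)$ flips. By Lemma 13(b), the walk stops within $c_2nP=O(a/n^2)$ further flips.

By Lemma 1, the exceptional events add at most $O((q+1)2^{-P})\,n\ell^n=o(1)$ to this bound on the expectation. This proves part 1.

Under the condition of part 2, Lemma 13(a) shows that the walk stops during the balanced phase with probability at most $\operatorname{poly}(n)(1.05/1.07)^n$. This proves part 2. ∎

## 5 Consequences for Runtimes and Hardness Distributions

### 5.1 The Exact Power of Reformulation

**Corollary 14.** Let $\mathcal B$ be a polynomial-space Las Vegas algorithm that solves every satisfiable $k$-CNF formula $F$, in expected time $T_{\mathcal B}(F)$. One can compute in polynomial time a pool of subsumed clauses of constant width, with auxiliary variables, such that for $p=1/2$,
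$$\mathbb E_L\,H(F\cup L)\le\operatorname{poly}(n)\cdot T_{\mathcal B}(F).$$
Conversely, every polynomial-time procedure that samples implied clauses $L$ yields such an algorithm with expected time at most $\operatorname{poly}(n)\,(1+\mathbb E_LH(F\cup L))$.

*Proof.* Let $A$ use $b$ as a seed for the generator of Theorem 4, with error at most $4^{-n}$. It runs $\mathcal B$ on the generated bits for at most $2^n$ steps, and then uses exhaustive search if necessary. For each $t\le2^n$, whether $\mathcal B$ halts within $t$ steps is a polynomial-space test. Summing the tail probabilities, and using Markov's inequality for the exhaustive search, gives $\mathbb ET(b)\le\operatorname{poly}(n)\,T_{\mathcal B}(F)$. Apply Theorem 8. By Lemma 1, its exceptional samples contribute at most $2^{-n^2}n\ell^n$.

For the converse, sample $L$ and run the walk. ∎

For example, PPSZ uses polynomial space and solves every satisfiable 3-CNF formula in expected time $O(1.3071^n)$ [Her14]. With auxiliary variables, Alfa with SRWA thus needs $O(1.308^n)$ expected flips on all these formulas.

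### 5.2 Every Distribution Is a Hardness Distribution

**Corollary 15.** Let $\mu$ be a probability law on $(0,\infty)$, let $0<p<1$, and let $F_n$ be any uniquely satisfiable $k$-CNF formulas with $n$ variables. There are polynomial-size pools of subsumed clauses of equal constant width, with auxiliary variables, and numbers $a_n$ such that $H(F_n\cup L)/a_n$ converges to $\mu$ in distribution.

*Proof.* Take $q=n$. Each value of $b$ has exponentially small probability. So we can split $\{0,1\}^n$ into $n$ lexicographic intervals, each of probability $(1+o(1))/n$. On the $j$-th interval, let $v(b)$ be the $(j-\frac12)/n$ quantile of $\mu$, clipped to $[1/n,n]$ and rounded to a multiple of $1/n$. Then $v(b)$ converges to $\mu$ in distribution.

Let $I$ contain this table and the solution. The machine looks up $v(b)$, counts to $n^cv(b)$ with the same number of steps per increment, and prints the solution. For a large constant $c$, the runtime $T(b)$ is proportional to $v(b)$ up to a factor $1+o(1)$. Apply Theorem 8. ∎

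We next move the machine clauses into the base formula and turn the $E_i$ into resolvents. For $6\mid n$, let $F_n^\circ$ consist of $n/6$ disjoint groups of six variables. Each group carries all 63 clauses of width six that contain a positive literal. The only solution is the all-ones assignment.

**Proposition 16.** Let $(F_n^\circ,I,q)$ be a task, and let $T^*$ be a given integer with $T(b)\le T^*\le\min(n^3T(b),1.05^n)$ for all $b$. One can construct in polynomial time a formula $G$ of constant width, together with a solution, such that $\operatorname{Res}_4^*(G)\setminus G=\{E_1,\dots,E_q\}$. For some $a\ge|G|\ge n^4$, uniformly in $b$,
$$H\bigl(G\cup\{E_i:b_i=1\}\bigr)=(1+o(1))\,a\,T(b).$$

*Proof.* First we add a timeout to the network. A separate counter, which reads no sensor, switches on a bit after $t_0+2\Theta T^*$ rounds. The flag of each negative literal is replaced by its disjunction with this bit. The flags of positive literals are constantly zero. By Lemma 9(b), the outputs point to the solution after the timeout, whatever the sensors do.

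Let $G$ contain $F_n^\circ$ and all machine clauses for $p=1$. Fix three variables $v_1,v_2,v_3$ of $F_n^\circ$. For each $i\le q$, take a fresh variable $x_i$ and add
$$C_i=x_i\vee v_1\vee v_2,\qquad C_i'=\overline{x_i}\vee v_3\vee e_i .$$
Also pad $\overline{x_i}$ with each of $B'$ disjoint sets of five fresh variables. We call these clauses *guards*. Setting all $x_i$ to zero and all other variables to one satisfies $G$.

A resolvent with a parent of width at least six has width at least five. So the only resolvents of width at most four are $E_i=v_1\vee v_2\vee v_3\vee e_i$, and they produce no others.

Ignore the flips made by guards, which change no block and no variable of $F_n^\circ$. Each remaining flip selects uniformly among the other violated clauses. Section 4.4 therefore applies, with $C_i,C_i',E_i$ as foreign clauses, and so does Lemma 1. No parameter up to $t_0$ depends on $B'$.

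A guard resets $x_i$ with probability $1/6$. Hence the expected number of guard flips is at most $6q$ plus six times the expected number of selections of the $C_i$. By Lemma 10(a), and by Lemma 1 for the exceptional events, this is $o(aT(b))$.

Whenever $C_i'$ is violated, so are $B'$ guards. So each flip selects $C_i'$ with probability at most $1/B'$. The expected number of flips up to the end of the copying round, guards included, has a polynomial bound independent of $B'$ and $\Theta$. Choose $B'$ so that some $C_i'$ is selected in this period with probability at most $n^{-5}$. Then choose $\Theta$ so large that $a\ge|G|$.

If no such selection occurs, the sensors read $b$, and the proof of Theorem 8 applies. Otherwise the timeout limits the run to $O(aT^*)$ flips, apart from the same exceptional events. This case contributes $O(n^{-5}aT^*)=o(aT(b))$. ∎

**Theorem 17.** For every probability law $\mu$ on $(0,\infty)$ there are satisfiable formulas $G_n$ and numbers $a_n$ with the following property. The $G_n$ have polynomial size, and their width is bounded by an absolute constant. If $L$ is sampled from $\operatorname{Res}_4^*(G_n)\setminus G_n$ with $\mathbb E|L|=|G_n|/10$, then $H(G_n\cup L)/a_n$ converges to $\mu$ in distribution.

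*Proof.* Apply Proposition 16 to the task from the proof of Corollary 15, with $p=1/2$ and base formula $F_n^\circ$. It remains to adjust the size of the pool. Let $s=\lceil\sqrt{|G|/5}\rceil$. Obtain $G_n$ from $G$ by adding, on fresh variables, the clauses
$$y\vee c_j\vee c_j'\qquad\text{and}\qquad\overline y\vee d_j\vee d_j'\qquad(1\le j\le s).$$
They have exactly $s^2$ resolvents. The prescribed sampling probability is therefore
$$\frac{|G_n|}{10(q+s^2)}=\frac12+O(n^{-2}).$$
Since $q=n$, the vector $b$ is within $o(1)$ of uniform in total variation.

Hardness is additive over formulas on disjoint variables. In the new part, each variable other than $y$ occurs only positively and is flipped at most once. Each flip in this part hits such a variable with probability at least $2/3$. So the new part contributes at most $6s=o(a)$ flips in expectation. ∎

### 5.3 The Strong and the Weak Conjecture

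A finite pool gives only finitely many hardness values. The two conjectures must therefore be read as approximate or limiting statements. They fail in this sense as well.

**Corollary 18.** In the experimental model of [LW22] there is a sequence of satisfiable formulas of constant width for which SRWA has the following properties. Its hardness distribution has Kolmogorov distance at least $1/12-o(1)$ from every Johnson SB distribution and every three-parameter lognormal distribution. After rescaling, it converges to a nondegenerate law that has bounded support and hence is not long-tailed.

*Proof.* Apply Theorem 17 with $\mu$ uniform on $\{1,2,3\}$. Consider the five intervals of length $a_n/2$ centered at $a_n,\frac32a_n,\dots,3a_n$. Their probabilities tend to $\frac13,0,\frac13,0,\frac13$. A distribution within a fixed distance below $1/12$ retains this alternation. If it has a continuous density, this density has at least three local maxima.

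A lognormal density has only one. For a Johnson SB density with support $(x_0,x_1)$, substitute $t=\ln\frac{x-x_0}{x_1-x}$. Its logarithm becomes $2\ln\cosh(t/2)$ plus a quadratic polynomial in $t$. The second derivative has at most two zeros, so the density has at most two local maxima. ∎

### 5.4 Deciding Whether a Resolvent Helps

**Theorem 19.** For some constant $K$, the following problem is PSPACE-complete. Given a $K$-CNF formula $G$, a solution of $G$ and a resolvent $E$ of width four, decide whether $H(G\cup\{E\})<H(G)$. It remains PSPACE-hard under the promise that the two values differ by a factor of at least two.

*Proof.* Given a quantified Boolean formula of length $m$, let $I$ encode it, and put $n=6m^2$ and $q=1$. The machine evaluates it in polynomial space and time $2^{O(\sqrt n)}$. It then counts to $2^{\lfloor n/100\rfloor}$ if $b$ equals the truth value, and four times as far otherwise. Finally, it prints the all-ones assignment. By Proposition 16, the ratio $H(G\cup\{E_1\})/H(G)$ is $1/4+o(1)$ for true formulas and $4+o(1)$ for false ones.

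For membership, the expected runtimes from all initial assignments solve a nonsingular linear system of exponential size with efficiently computable entries. Rational linear systems can be solved, and the results compared, in space polylogarithmic in their size [Bor77, Ber84]. ∎

## 6 Conclusion

We have shown the following for Schöning's random walk.

1. With auxiliary variables, efficiently added implied clauses give the walk exactly the power of polynomial-space Las Vegas algorithms, up to polynomial factors. Without them, the restarted walk still approaches the PPSZ exponent on uniquely satisfiable formulas.
2. On suitable formulas, random width-4 resolvents produce any prescribed limiting hardness distribution on $(0,\infty)$. Predicting whether a single resolvent helps is PSPACE-complete.

Several questions remain. Our reading mechanism relies on the uniform choice of a variable within a clause, and we do not know whether probSAT with its usual parameters is universal too. It would be interesting to extend Theorem 5 to all satisfiable formulas, and Theorems 17 and 19 to width three. Finally, one may ask which property of the benchmark instances in [LW22] is responsible for the good Johnson SB fits.
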